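# Top-k in Rounds: How Much Adaptivity Does a Strong Oracle Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Oettershagen (2026) certifies the exact top-$k$ set from noisy weak estimates with at most $m(4\varepsilon)$ calls to an exact strong oracle. Here $\varepsilon$ is the weak confidence radius, and $m(\eta)$ counts the items within $\eta$ of the top-$k$ threshold. The same bound is given for a one-shot and for a fully sequential algorithm. We determine how far the constant 4 can be lowered with $r$ rounds of strong calls, for every $r$. From confidence intervals, the optimal constant is $2+2/r$, so every extra round helps. From the underlying sub-Gaussian scores, it is $\sqrt6$ for one round, $\sqrt{13/5}$ for two, and $\sqrt2$ for three or more. Thus three rounds match full adaptivity and two do not. Below each constant, every algorithm loses a factor polynomial in the number of items.

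## 1 Introduction

Selecting the best $k$ of $n$ candidates often involves two sources of information:

- a *weak oracle*, which scores every candidate cheaply but with noise;
- a *strong oracle*, which reveals a true value at high cost.

Oettershagen (2026) measures strong calls against the *near-tie mass* $m(\cdot)$. That paper proves an upper bound of $m(4\varepsilon)$ for both the one-shot algorithm STC and the sequential algorithm ACE. It gives a lower bound of $\Omega(m(\varepsilon))$ conditional on the intervals, and leaves the gap open. The constant matters, since an arbitrarily small change of radius can move $m$ from $1$ to $n$.

STC and ACE are the two extremes of adaptivity, yet these bounds do not distinguish them. Expert panels and laboratory assays usually work between the extremes, in a few batches. We therefore ask:

> *With $r$ rounds of strong calls, what is the smallest $c$ for which $O(m(c\varepsilon))$ calls suffice?*

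**Our contributions.** We answer this for algorithms that see confidence intervals and for algorithms that see the weak scores.

| Optimal $c$ | $r=1$ | $r=2$ | $r=3$ | $r\ge4$ |
|---|---|---|---|---|
| Intervals | $4$ | $3$ | $8/3$ | $2+2/r$ |
| Sub-Gaussian scores | $\sqrt6$ | $\sqrt{13/5}$ | $\sqrt2$ | $\sqrt2$ |

1. From intervals, $m((2+2/r)\varepsilon)$ calls suffice. At every smaller constant $c\ge2$, the optimal overhead jumps to $\Theta(n^{1/r})$ (Theorems 1 and 2).
2. From scores, one algorithmic scheme uses at most $5m(c\varepsilon)$ calls for every $c$ above the tabulated constant, under arbitrary dependence between items (Theorem 8).
3. Our main result is that the score constants are optimal (Theorem 11). These lower bounds are not conditional on intervals. They hold for independent, unbiased, bounded noise and for all randomized algorithms.

## 2 Related Work

The two-oracle problem and the near-tie mass are due to Oettershagen (2026). Selection from intervals by exact queries goes back to Kahan (1991), and Feder et al. (2003) compare adaptive and non-adaptive strategies for it. Meißner (2018) studies a fixed number of unlimited batches. We know that work through Erlebach et al. (2023), who instead fix the batch size. Sui and Tang (2026) study sequential top-$k$ certification from intervals. This literature benchmarks against optimal query sets or strategies. We claim no novelty for geometric batch sizes or the resulting rate $n^{1/r}$. Our contribution for intervals is the exact radius at which that rate disappears.

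Rounds have also been studied for top-$k$ selection with a single noisy oracle (Braverman et al., 2016; Agarwal et al., 2017; Cohen-Addad et al., 2020). The preprint arXiv:2612.48209 studies batching when the goal is to maximize expected hits under an inspection budget. These objectives differ from exact recovery at a cost proportional to the near-tie mass.

We borrow two statistical ideas. Our confidence region inverts a test that concentrates its power near the selection boundary, an idea used in the zoom correction of Zrnic and Fithian (2024). Sums of terms $\sqrt{\log(\cdot)}$ are familiar from sparse support recovery (Butucea et al., 2018), and the limiting constant $\sqrt2$ comes from a calculation of that kind. Our subject is how the constant depends on $r$.

## 3 Problem Setting

A set $D$ of $n$ items has an unknown valuation $v:D\to[0,1]$, and $1\le k<n$ is part of the input. For any valuation $u$, let $T_u$ be its top-$k$ set, let $t_u$ be its $k$-th largest value, and put
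$$m_u(\eta)=|\{x:|u(x)-t_u|\le\eta\}|,\qquad m=m_v .$$
Ties are broken by item index, and $t_u$ carries the index of the $k$-th item in comparisons. Hence $T_u=\{u\ge t_u\}$ exactly.

An *$r$-round algorithm* submits at most $r$ batches of strong calls, each chosen after the previous answers arrive. A call on $x$ returns $v(x)$. We fix $\delta\in(0,1/3)$, and overheads $C$ are at least 1.

**The interval model.** The algorithm receives intervals $[L(x),U(x)]$ of half-width at most $\varepsilon$. It is *$(c,C)$-efficient* if, on every valuation inside the intervals, it makes at most $C\,m(c\varepsilon)$ calls and returns $T_v$ with probability at least $1-\delta$.

**The score model.** The algorithm receives one score $y(x)=v(x)+\xi(x)$ per item, for example a mean of weak pulls. We assume $\mathbb E e^{\lambda\xi(x)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. The parameter $\sigma$ is known. The noise laws are unknown and may vary between items. Let
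$$\varepsilon=\sigma\sqrt{2\ln(2n/\delta)}$$
be the Bonferroni radius that STC and ACE would use. An algorithm is *$(c,C)$-efficient* if on every instance, with probability at least $1-\delta$, it returns $T_v$ within $C\,m(c\varepsilon)$ calls.

**Units.** All algorithms and proofs rescale so that $\varepsilon=1$. Our constructions occupy a range shorter than 10, so they fit in $[0,1]$ whenever $\varepsilon\le1/10$. The lower bounds assume this.

## 4 Certification from Intervals

The threshold lies between $a=L_{(k)}$ and $b=U_{(k)}$, the $k$-th largest lower and upper endpoints. Algorithm 1 queries only items that are near-ties wherever the threshold falls in this band.

> **Algorithm 1.** Set $\eta=2/r$ and repeat:
> 1. Compute the current band $[a,b]$.
> 2. Query all unqueried items with $U(x)\ge b-\eta$ and $L(x)\le a+\eta$, and collapse their intervals.
> 3. If $b-a\le\eta$, return the items with $L(x)>b$, completed to size $k$ by the best items with known values in $[a,b]$.

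**Theorem 1.** *Algorithm 1 returns $T_v$ within $r$ rounds and makes at most $m((2+2/r)\varepsilon)$ calls.*

*Proof.* A queried item has its value in $[b-\eta-2,\ a+\eta+2]$, hence within $2+\eta$ of $t_v\in[a,b]$. This bounds the calls. If $b-a\le\eta$, every interval meeting $[a,b]$ is queried, so the output is correct.

Suppose $b-a>\eta$, and let $[a',b']\subseteq[a,b]$ be the next band. If $a'<b'$, at least $k$ items have $U\ge b'$ and at most $k-1$ have $L>a'$. So some item has $L\le a'<b'\le U$. It was not queried, and therefore $b'<b-\eta$ or $a'>a+\eta$. In all cases the width falls by at least $\eta$. It starts at most $2$, so it is at most $\eta$ after $r-1$ rounds. ∎

### 4.1 Lower Bounds on Strong Oracle Calls

**Theorem 2.** *If $c<2+2/r$, every $(c,C)$-efficient $r$-round algorithm in the interval model has $C\ge\frac16\lfloor(n/2)^{1/r}\rfloor$, even for $k=1$. Conversely, a $(2,\,2\lceil n^{1/r}\rceil)$-efficient $r$-round algorithm exists.*

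*Proof.* Let $g=\lfloor(n/2)^{1/r}\rfloor$ and suppose $1\le C<g/6$. Choose $\theta$ with $\max(c-2,0)<\theta<2/r$. Partition $D$ into $G_0,\dots,G_r$, with $|G_j|=g^j$ for $j<r$ and $|G_r|\ge g^r$. Give each item of $G_j$ the interval $[-j\theta,\,2-j\theta]$.

Let $v^0$ put every item at its lower endpoint. For $x\in G_j$, let $v^x$ raise only $x$ to its upper endpoint. Then $x$ is the unique maximum, and all later groups are at distance at least $2+\theta>c$ from it. So $m_{v^x}(c)\le2g^j$ when $j<r$.

Fix the random bits, and let $q_j$ count the calls in the first $j$ rounds on $v^0$. We show by induction that $q_{j+1}\le2Cg^j$ for $j<r$. Since $q_j<g^j$, some $x\in G_j$ is unqueried after $j$ rounds. The first $j+1$ batches coincide on $v^0$ and $v^x$, so the call bound on $v^x$ gives the claim.

For uniform $x\in G_r$, the run on $v^0$ queries or outputs $x$ with probability at most $(2Cg^{r-1}+1)/g^r<1/2$. Otherwise the algorithm errs on $v^x$. This contradicts $\delta<1/3$.

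For the converse, widen all intervals to half-width 1, sort by centre, and let $g=\lceil n^{1/r}\rceil$. In round $j$, query the positions $i$ with $|i-k|<g^j$, and stop once $T_v$ is determined. The intervals containing $t_v$ form a block of at most $m(2)$ consecutive positions that includes $k$. Querying this block determines $T_v$. So the algorithm stops once $g^j\ge m(2)$, after at most $2g\,m(2)$ calls. ∎

Consequently, for $0<\eta\le1$, achieving $O(m((2+\eta)\varepsilon))$ calls from intervals takes $\Theta(\min\{1/\eta,\log n\})$ rounds.

## 5 Certification from Scores

Intervals allow every item to have a large error at once. Sub-Gaussian noise allows large errors on only a small part of any fixed set. We exploit this to reach the constants
$$c_1=\sqrt6,\qquad c_2=\sqrt{13/5},\qquad c_r=\sqrt2\quad(r\ge3).$$
Fix $r\le3$ and $c_r<c\le3$. Larger $r$ and $c$ follow by monotonicity. Let $\Lambda=\ln n$.

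**Plausible valuations.** The *test sets* of a valuation $u$ are:

- the sets of items with $u$-rank in $(k-2^i,k+2^i]$, for $0\le i\le\lceil\log_2n\rceil$;
- the *bins* $\{x: i/\Lambda\le u(x)-t_u<(i+1)/\Lambda\}$, for integers $|i|\le20\Lambda$.

Call $u$ *plausible* if every test set $S$ satisfies
$$\sum_{x\in S}n^{(1-1/\Lambda)(y(x)-u(x))^2}\le\Lambda^3|S| .$$

Write $M_u=m_u(c)$. An item is *near* for $u$ if $M_u$ counts it, and *far* otherwise. The *position* of an item is its rank by decreasing score. The *window* $W_u$ consists of the positions in $(k-2M_u,k+2M_u]$. Earlier items are *ahead of* it and later items are *behind* it.

> **Algorithm 2.** For $j=0,\dots,r-1$:
> 1. Among the plausible valuations that agree with all answers so far, choose $u_j$ minimizing $M_u$. Abort if there is none.
> 2. Query the unqueried items of $W_{u_j}$.
>
> Return the items ahead of the last window, completed to size $k$ by the best items in that window.

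We write $M_j,W_j,T_j,t_j$ for the quantities belonging to $u_j$.

**An audit for $r=2$.** With two rounds, the first batch also includes a random sample. For $B=2M_0,4M_0,8M_0,\dots$, the position ranges $(k+B,k+2B]$ and $(k-2B,k-B]$ are *shells*. Each item of such a shell is sampled independently with probability $p=M_0/(B\Lambda^2)$.

A valuation $u$ *passes the audit* if, in every shell, every initial or final segment $Y$ of the $u$-order satisfies
$$\Big|\,|Y\cap\text{sample}|/p-|Y|\,\Big|\le\Lambda^2\big(\sqrt{|Y|/p}+1/p\big).$$
We choose $u_1$ only among valuations that pass.

**Lemma 3.** *With probability $1-o(1)$, the valuation $v$ is plausible and, for $r=2$, it passes the audit and the sample has at most $M_0$ items.*

*Proof.* We have $\mathbb P(\Lambda\xi^2>z)\le2e^{-z}$, so $\mathbb E\,n^{(1-1/\Lambda)\xi^2}\le2\Lambda$. The $O(\Lambda)$ test sets of $v$ are deterministic. By Markov's inequality, each fails with probability at most $2/\Lambda^2$.

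Given the scores, the audit of $v$ concerns $O(n)$ fixed sets. By Bernstein's inequality, each fails with probability $e^{-\Omega(\Lambda^2)}$. Finally, the expected sample size is $O(M_0/\Lambda)$, and Markov's inequality applies again. ∎

### 5.1 Comparing Plausible Valuations

Write $a\lesssim b$ for $a\le b+o(1)$, and $A\preceq B$ for $A\le n^{o(1)}B$. These error terms depend only on $n$, which we take large. Put
$$\psi(A)=\sqrt{\log_n\max(A,1)} .$$
Then $A\preceq B$ implies $\psi(A)\lesssim\psi(B)$. For fixed nonnegative weights $w_i$ and factors $A_i\succeq1$, Cauchy–Schwarz gives
$$\sum_i w_i\,\psi(A_i)\lesssim\|w\|_2\;\psi\Big(\prod_iA_i\Big).\tag{CS}$$
In this subsection, $u$ and $u'$ are plausible for the same scores.

**Lemma 4.** *Let $X$ be a nonempty set of items. Suppose that $J=n$, or that $X$ lies in a $u$-bin with $J$ items, or that all $u$-ranks in $X$ lie in $(k-J,k+J]$. Then at least nine tenths of $X$ satisfies $|y-u|\lesssim\psi(J/|X|)$.*

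*Proof.* The set $X$ lies in a test set of size at most $4J$. At most $|X|/10$ terms of its sum can exceed $40\Lambda^3J/|X|$. ∎

For sets of near items we may take $J=M_u$. Taking singletons shows that $|y-u|\lesssim1$ everywhere. Hence $|t_u-\hat y|\lesssim1$, where $\hat y$ is the $k$-th largest score.

**Lemma 5.**

- *(a) Every item behind $W_u$ has $y\lesssim t_u-c+\psi(n/M_u)$.*
- *(b) At least a third of any nonempty $X\subseteq T_u$ has $y\gtrsim t_u-\psi(M_u/|X|)$.*
- *(c) If a $u'$-bin with left endpoint $\ell$ has $s\ge2M_u$ items, then $|\ell-t_u|\gtrsim c-\psi(n/s)$.*

*Proof.* (a) At least $2M_u$ of the first $k+2M_u$ items are outside $T_u$, so at least $M_u$ of them have $u<t_u-c$. By Lemma 4, one of these satisfies the bound. Later scores are no larger.

(b) Far items of $T_u$ have $y>t_u$. If at least half of $X$ is near, apply Lemma 4 to that part.

(c) By Lemma 4 for $u'$, at least $0.9s$ items of the bin have $|y-\ell|\lesssim0$. At least $0.4s$ of these are far for $u$. One of those has $|y-u|\lesssim\psi(n/s)$. ∎

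**Lemma 6.** *Every item behind $W_u$ has $u'<t_u$, and every item ahead of $W_u$ has $u'>t_u$.*

*Proof.* Suppose $x$ is behind $W_u$ and $u'(x)\ge t_u$ numerically. Since $y(x)<t_u$, we have $u'(x)\lesssim t_u+1$. So $x$ lies in a $u'$-bin, of size $s$ say, and $u'(x)-y(x)\lesssim\psi(s)$.

If $s<2M_u$, Lemma 5(a) gives $c\lesssim\psi(M_u)+\psi(n/M_u)\lesssim\sqrt2$, which is false. Otherwise Lemma 5(c) gives
$$y(x)\gtrsim t_u+c-\psi(n/s)-\psi(s)\gtrsim t_u+c-\sqrt2,$$
contradicting $y(x)<t_u$. The second claim is symmetric. ∎

**Lemma 7.** *Let all items of a nonempty set $X$ have $u'\le z$ and $y\gtrsim y_0$, where $z\le t_u+2/5$ and $y_0\ge\hat y-10$. Then there are $\ell\le z$ and $s\in[M_u,n]$ with $s\succeq|X|$ such that*
$$y_0\lesssim\ell+\psi(s/|X|),$$
*and either $s=M_u$ or $\ell\lesssim t_u-c+\psi(n/s)$.*

*Proof.* The $O(\Lambda)$ bins of $u'$ cover $X$, so one of them contains $\succeq|X|$ of its items. Let $\ell$ be its left endpoint and $s_0$ its size. Lemma 4 gives $y_0\lesssim\ell+\psi(s_0/|X|)$.

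If $s_0<2M_u$, take $s=M_u$. Otherwise take $s=s_0$ and apply Lemma 5(c). The bin then lies below $t_u$, because $c-1>2/5$. ∎

### 5.2 The Upper Bounds

**Theorem 8.** *Fix $r\le3$ and $c_r<c\le3$. With probability $1-o(1)$, uniformly over instances, Algorithm 2 returns $T_v$ with at most $5m(c\varepsilon)$ calls. Independence between items is not needed.*

*Proof.* Work on the event of Lemma 3. The feasible sets shrink and always contain $v$, so $M_0\le\dots\le M_{r-1}\le m(c)$. The windows are therefore nested, and the call bound follows.

If the output is wrong, then an item of $T_v$ is behind the last window, or an item outside $T_v$ is ahead of it. We exclude the first case. The second follows by reversing the order, since the windows, rank sets and audit treat the two sides alike, and $t_u$ separates $T_u$ from its complement.

Let $x^\circ\in T_v$ be behind the last window, and put $z=v(x^\circ)$. By Lemma 6, $z<t_j$ for all $j$. Define the *depth* of a top item as $k+1$ minus its rank. If $x^\circ$ has $v$-depth at most $d$, then Lemmas 4 and 5(a) give
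$$z\lesssim t_j-c+\psi(n/M_j)+\psi(d).\tag{1}$$

Now let $X$ be any nonempty set on which $v\le z$ and $y\gtrsim y_0\ge\hat y-10$. Apply Lemma 7 with $u=u_j$ and $u'=v$, using (1) when $s=M_j$. This gives $s\in[M_j,n]$ with $s\succeq|X|$ and
$$y_0\lesssim t_j-c+\psi(d)+\psi(n/s)+\psi(s/|X|).\tag{2}$$
Every $y_0$ used below is at least $\hat y-3$.

**One round.** Let $d$ be the depth of $x^\circ$. Only $k-d$ items have $v>z$, so some $d$ items of $T_0$ have $v\le z$. By Lemma 5(b), a third of them have $y\gtrsim t_0-\psi(M_0/d)$. Applying (2) to these, with $M_0\le s$, and then (CS), gives
$$c\lesssim\psi(d)+2\psi(s/d)+\psi(n/s)\lesssim\sqrt6,$$
a contradiction.

**Consecutive rounds.** Let $d_j=k-|\{v\ge t_j\}|$. This counts the items of $T_v$ below $t_j$, so $x^\circ$ has depth at most $d_j$. Lemma 6 gives $d_0\le2M_0$.

For $j\ge1$, the valuations $u_j$ and $v$ agree on $W_{j-1}$. Together with Lemma 6, this yields $\{u_j\ge t_{j-1}\}=\{v\ge t_{j-1}\}$. Hence the items of $T_j$ with $u_j<t_{j-1}$ are exactly those of $u_j$-depth at most $d_{j-1}$. They include all items of $T_j$ behind $W_{j-1}$. It also follows that $t_j<t_{j-1}$ and $d_j\le d_{j-1}$.

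The sets $T_j$ and $\{v\ge t_j\}$ agree in and ahead of $W_{j-1}$, and their sizes differ by $d_j$. So at least $d_j$ items of $T_j$ are behind $W_{j-1}$. By Lemma 4,
$$\text{some item behind }W_{j-1}\text{ has }\ y\gtrsim t_j-\psi(d_{j-1}/d_j).\tag{3}$$

**Three rounds.** By (3) with $j=2$ and Lemma 5(a),
$$t_2\lesssim t_1-c+\psi(d_1/d_2)+\psi(n/M_1).\tag{4}$$

At least $2M_0$ of the first $k+2M_0$ items are outside $T_v$. They have $v<z$, so they lie in $W_0$ by Lemma 6, and $u_1=v<z<t_1$ on them. By (3), their scores are $\gtrsim t_1-\psi(d_0/d_1)$.

If half of them were far for $u_1$, Lemma 4 would give $c\lesssim\psi(d_0/d_1)+\psi(n/M_0)\lesssim\sqrt2$. So half are near, and Lemma 4 gives
$$t_1\lesssim z+\psi(d_0/d_1)+\psi(M_1/M_0).\tag{5}$$
Add (4), (5), and (1) with $j=2$ and $d=d_2$. Since $M_2\ge M_1$ and $d_0\le2M_0$,
$$2c\lesssim\psi(d_2)+\psi(d_1/d_2)+\psi(d_0/d_1)+\psi(M_1/M_0)+2\psi(n/M_1)\lesssim\sqrt8 .$$
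This contradicts $c>\sqrt2$.

**Two rounds.** Put $d=d_1$.

*Step 1: locating the discrepancy.* In some shell $S$, with positions $(k+B,k+2B]$, the count $R=|T_1\cap S|$ exceeds $|\{v\ge t_1\}\cap S|$ by $\succeq d$. These two sets contain the same sampled items, and both valuations pass the audit. Therefore $d\preceq\sqrt{R/p}+1/p$ and $d\preceq R$. Using the first bound when $R\ge1/p$ and the second otherwise, we obtain
$$d^2\preceq RB/M_0.\tag{6}$$

For some power of two $A$, at least $n^{-o(1)}R$ items of $T_1\cap S$ have $u_1$-depth in $[A,2A)$. Thus $R\preceq A\le d_0\le2M_0$. Let $\tau$ be the $u_1$-value at depth $A$, so that $t_1\le\tau<t_0$. Set
$$e_0=\psi(M_0/A),\qquad e_1=\psi(A/R),\qquad e_2=\psi(d).$$
By Lemma 4, some item of $S$ has $y\gtrsim\tau-e_1$. Hence so do all of the first $k+B$ items.

*Step 2: explaining these scores.* At least $B$ of the first $k+B$ items have $v\le z$. By (2), for some $s'\ge M_1$ with $s'\succeq B$,
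$$\tau-e_1\lesssim t_1-c+e_2+\psi(n/s')+\psi(s'/B).\tag{7}$$

At least $B/2$ of the first $k+B$ items have $u_0<t_0-c$. Also $t_0-c\le t_1+2/5$, since $t_0-t_1\lesssim2$ and $c>8/5$. Lemma 7 with $u=u_1$ and $u'=u_0$ therefore gives $\ell\le t_0-c$ and $s''$ with $\tau-e_1\lesssim\ell+\psi(s''/B)$. If $s''>s'$, then $s''\ne M_1$, and the last clause of Lemma 7 shows that (7) also holds with $s''$ in place of $s'$.

Put $s=\max(s',s'')$, $f=\psi(s/B)$ and $g=\psi(n/s)$. Using $\tau\ge t_1$, we have shown
$$c\lesssim e_1+e_2+f+g,\tag{8}$$
$$\tau\lesssim t_0-c+e_1+f.\tag{9}$$

*Step 3: comparing the thresholds.* Only $k-A$ items have $u_1>\tau$, so some $A$ items of $T_0$ have $u_1\le\tau<t_0$. By Lemma 6 they lie in $W_0$, where $u_1=v$. By Lemma 5(b), a third of them have $y\gtrsim t_0-e_0$. Among these, a set $X$ of at least $A/9$ items is of one of three kinds:

- (i) inside $T_1$, with $u_1$-depth at most $A$;
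- (ii) inside $T_v\setminus T_1$, with $v$-depth at most $d\preceq A$;
- (iii) outside $T_v$, with $v\le z$.

In cases (i) and (ii), Lemma 4 gives an item of $X$ with error $\lesssim0$. So $t_0-e_0\lesssim\tau$, and (9) gives $c\lesssim e_0+e_1+f$. Average this with (8), using weights $3/5$ and $2/5$:
$$c\lesssim\tfrac35\psi(M_0/A)+\psi(A/R)+\psi(s/B)+\tfrac25\psi(n/s)+\tfrac{\sqrt2}5\psi(d^2).$$
By (6), the product of the five arguments is $\preceq n$. The squared weights sum to $13/5$. So (CS) gives $c\lesssim\sqrt{13/5}$, a contradiction.

In case (iii), (2) and (CS) give $t_0-e_0\lesssim t_1-c+e_2+\sqrt2\,\psi(n/A)$. By (CS) we also have $e_0+f\lesssim\sqrt2\,\psi(n/A)$ and $e_1+e_2\lesssim\sqrt2\,\psi(A)$. Adding (9) and using $t_1\le\tau$ yields
$$2c\lesssim\sqrt2\,\psi(A)+2\sqrt2\,\psi(n/A)\lesssim\sqrt{10}.$$
This contradicts $c^2>13/5$. ∎

## 6 Unconditional Lower Bounds

We build random instances, called *worlds*, whose scores have the same distribution. In one world the near-tie mass is small, which limits the early batches. In another, top items are hidden in a large set of identical scores.

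**Flows.** Fix finitely many points on the line, including $Z=0$. Each item independently draws a pair of points, its *class* and its *site*. The *flow* $X\to Y$ is the expected number of items with class $X$ and site $Y$. The flow $Z\to Z$ takes all unassigned mass, which will be $n-o(n)$.

Suppose the home flow $X\to X$ is $\Theta(n^a)$. Another flow $X\to Y$ of size $O(n^b)$ is *admissible* if $|X-Y|^2<a-b$.

Each item also draws a uniform *tag* $\omega\in[0,1]$. Its score is its site, except that with probability $n^{-3}\omega$ the score is replaced by its class point plus 1. Its value is its expected score given class and tag. The input $k$ will depend only on the classes and on independent randomness.

**Lemma 9.** *If all flows are admissible and $n$ is large, then conditioning on classes, tags and $k$ gives an instance of the score model with independent noise. Values are within $n^{-\Omega(1)}$ of their class points, and increase strictly with the tag inside each class.*

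*Proof.* Only the sub-Gaussian bound needs checking. The noise $\xi$ has mean zero, and $|\xi|\le n^{-\Omega(1)}$ at the home site. Any other outcome, at distance $h$, has probability $n^{-h^2-\Omega(1)}$. Since $1/(2\sigma^2)=\ln(2n/\delta)$, for a small fixed $\eta>0$ we have
$$\mathbb E\big[\xi^2e^{\xi^2/(2(1-\eta)\sigma^2)}\big]=n^{-\Omega(1)}\le\eta\sigma^2 .$$
Let $w=\lambda^2\sigma^2/2$. Use $e^a\le1+a+a^2e^{|a|}/2$ and $|\lambda\xi|\le(1-\eta)w+\xi^2/(2(1-\eta)\sigma^2)$. These give $\mathbb Ee^{\lambda\xi}\le1+\eta w\,e^{(1-\eta)w}\le e^w$. ∎

An efficiency guarantee therefore holds on average in each world. Some score is replaced with probability at most $n^{-2}$, so we ignore replacements from now on, keeping the values unchanged. Tags are then independent of classes and scores.

**The search gadget.** Every world has points $Z<G<P$ and parameters $\beta$, $\gamma$ and $d=\lfloor n^\alpha\rfloor$, where $0<\alpha<\beta<1$ and $\gamma>0$ is small. It contains the flows
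$$P\to P:\ n^\beta,\qquad P\to G:\ n^{\beta+\gamma}/d,\qquad Z\to G:\ n^{\beta+3\gamma}.$$
No other flow enters $G$. All classes other than $Z$ and $P$ lie above $P$ and are called *upper*. The number $K$ of upper items has expectation $O(n^\beta)$.

**Lemma 10.** *Let $k=K+\Delta$, where $\Delta$ is independent of the items and lies in $[d/2,2d]$ with probability $1-o(1)$. With any number of rounds, the probability of returning $T_v$ within $n^{\beta+\gamma}$ calls is $o(1)$.*

*Proof.* Call a class-$P$ item a *needle* if its tag exceeds $1-d/(4n^\beta)$. The expected number of needles is $(1+o(1))d/4$, so with probability $1-o(1)$ they all belong to $T_v$. The expected number at site $G$ is $n^\gamma/4$, so with probability $1-o(1)$ there is one there.

Condition on all scores, on $\Delta$, and on the classes and tags away from site $G$. This determines $k$, which is at most $n^{\beta+\gamma}$ with probability $1-o(1)$. The items at $G$ remain independent, and each is a needle with probability at most $n^{-\beta-2\gamma}$.

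Stop the algorithm if it exceeds its call budget, and count its $k$ outputs as further queries. It then touches a needle at $G$ with probability at most $2n^{-\gamma}+o(1)$. A correct output must contain one. ∎

**Hiding counts.** Suppose a site receives total flow $J$, of which $\mu$ comes from upper classes, where $\mu\to\infty$ and $\pi=\mu/J\to0$. Given the scores, with $j$ items at this site, its number of upper items has law $\mathrm{Bin}(j,\pi)$. We use the bound $d_{TV}(\mathrm{Bin}(j,\pi),\mathrm{Poi}(j\pi))\le\pi$ (Barbour and Hall, 1984) and the Hellinger bound $d_{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|\sqrt a-\sqrt b|$. Since $\mathbb E|j-J|\le\sqrt J$, they give
$$\mathbb E\,d_{TV}\big(\mathrm{Bin}(j,\pi),\mathrm{Poi}(\mu)\big)\le\pi+\sqrt\pi=o(1).\tag{10}$$

**Theorem 11.** *Fix $r$ and $0<c<c_r$. There is $\gamma>0$ such that, for all large $n$, no $r$-round algorithm in the score model is $(c,n^{\gamma/2})$-efficient. This holds even for independent noise and scores in $[0,1]$. For $c<\sqrt2$ it holds with no limit on rounds.*

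*Proof.* Choose $\rho<1$ with $\rho c_r>c$, and then $\gamma$ sufficiently small in terms of $\rho$. Suppose such an algorithm exists. Below, bounds on class sizes and on $m(c)$ hold with probability $1-o(1)$.

**Any number of rounds.** Place $Z,G,P$ at $0,1,2$ in units of $\rho/\sqrt2$. Take $\beta=1/2$, $\alpha=1/2-\gamma$ and $k=d$. The flows are admissible. Class $Z$ is far from the threshold, so $m(c)=O(n^{1/2})$. Efficiency now contradicts Lemma 10.

**One round.** Place $Z,G,P,F,H$ at $0,1,2,4,6$ in units of $\rho/\sqrt6$. Take $\beta=5/6$ and $\alpha=1/6$, and add a flow $H\to H$ of size $n^{5/6}$. Site $F$ receives total flow $dn^\gamma$, as follows.

- *World 0:* flow $d$ comes from $H$ and the rest from $P$. We set $k=K$.
- *World 1:* all of it comes from $P$. We set $k=K+\Delta$ with $\Delta\sim\mathrm{Poi}(d)$.

Flows into $G$ have squared length $\rho^2/6$ and exponent drop $1/6-O(\gamma)$. Flows into $F$ have squared length $4\rho^2/6$ and exponent drop $4/6-O(\gamma)$. So all flows are admissible.

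The scores have the same law in both worlds. Given the scores, $k$ minus the number of items at site $H$ has law $\mathrm{Poi}(d)$. This is exact in World 1, and holds up to $o(1)$ in World 0 by (10). Hence the algorithm's inputs in the two worlds are within $o(1)$ in total variation.

In World 0 the threshold is at $H$, so class $Z$ is far and $m(c)=O(n^\beta)$. The single batch therefore has size at most $n^{\beta+\gamma}$ with probability at least $1-\delta-o(1)$, in both worlds. By Lemma 10, the error probability in World 1 is at least $1-\delta-o(1)>\delta$.

**Two rounds.** Use the following points, in units of $\rho/\sqrt{65}$.

| $Z$ | $G$ | $P$ | $F$ | $E$ | $Q$ | $H$ |
|---|---|---|---|---|---|---|
| 0 | 2 | 3 | 8 | 10.5 | 13 | 16 |

Thirteen units equal $\rho\sqrt{13/5}>c$. Take $\beta=61/65$ and $\alpha=1/65$, and write $\nu=n^{1/65}$ and $\mu=\nu^2n^\gamma$. Add these flows to the gadget.

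| Site | Total flow | Classes in World 0 | Classes in Worlds 1 and 2 |
|---|---|---|---|
| $H$ | $\nu^{36}$ | $H$ | $H$ |
| $Q$ | $\nu^{27}$ | $H$ | $Q$ |
| $E$ | $\mu n^\gamma$ | $\mu$ from $H$, rest from $P$ | $P$ |
| $F$ | $\nu^{36}n^{2\gamma}$ | $P$ | $\mu$ from $Q$, rest from $P$ |

Set $k=K$ in Worlds 0 and 1, and $k=K+d$ in World 2. The next table lists squared lengths in the chosen units, and exponent drops in base $\nu$ up to $O(\gamma)$. Since $\rho<1$, all flows are admissible.

| Flow | $Z\to G$ | $P\to G$ | $P\to F$ | $Q\to F$ | $H\to Q$ | $P\to E$ | $H\to E$ |
|---|---|---|---|---|---|---|---|
| Squared length | 4 | 1 | 25 | 25 | 9 | 56.25 | 30.25 |
| Exponent drop | 4 | 1 | 25 | 25 | 9 | 59 | 34 |

*World 0 limits the first batch.* The scores have the same law in all three worlds. Let $\kappa$ be $k$ minus the number of items at sites $H$ and $Q$. It counts the upper items at $E$ in World 0, and those at $F$ in World 1. By (10), the inputs in these two worlds are within $o(1)$ in total variation.

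In World 0 the threshold is at $H$, and classes $P$ and $Z$ are far. So $m(c)=O(\nu^{36})$. Hence in World 1 also, the first batch has size at most $\nu^{36}n^\gamma$ with probability at least $1-\delta-o(1)$.

*World 1 limits the second batch.* Here the threshold is at $Q$ and class $Z$ is far, so $m(c)=O(n^\beta)$. Let $\mathcal A$ be the event that the first batch has size at most $\nu^{36}n^\gamma$ and the two batches together have size at most $n^{\beta+\gamma}$. Then $\mathbb P_1(\mathcal A)\ge1-2\delta-o(1)$. This event is determined by the algorithm's view after the first round.

*The first batch cannot distinguish Worlds 1 and 2.* These worlds have identical flows, and so the same map from classes and tags to values. Condition on the scores, the random bits, all tags, and the classes away from site $F$. Each of the $j$ items at $F$ independently has class $Q$ with probability $\pi=\mu/(\nu^{36}n^{2\gamma})$. The rest of the view consists of $\kappa$ and the queried classes at $F$.

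Let $j'$ be the number of unqueried items at $F$, and let $a$ be $\kappa$ minus the number of class-$Q$ items found there. If $b$ is the mass function of $\mathrm{Bin}(j',\pi)$, the likelihood ratio of World 2 to World 1 for this view is
$$\frac{b(a-d)}{b(a)}=\prod_{i=0}^{d-1}\frac{(a-i)(1-\pi)}{(j'-a+i+1)\,\pi}.$$

In World 1 we have $\kappa=j\pi+O_{\mathbb P}(\sqrt\mu)$. Given $\kappa$, the first batch is fixed, and $a$ is hypergeometric with mean $\kappa j'/j$ and variance at most $\kappa$. So $a=j'\pi+O_{\mathbb P}(\sqrt\mu)$. On $\mathcal A$ we also have $j'\pi=(1+o_{\mathbb P}(1))\mu$. The ratio on $\mathcal A$ is therefore $(1+O_{\mathbb P}(\mu^{-1/2}))^d$, which tends to 1 in probability because $d=o(\sqrt\mu)$.

Thus $\mathbb P_2(\mathcal A)\ge1-2\delta-o(1)$. By Lemma 10, the error probability in World 2 is at least $1-2\delta-o(1)>\delta$, a contradiction. ∎

## 7 Discussion

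The constant 4 of STC is optimal for one-shot certification from intervals. It can be lowered by adding rounds or by keeping the scores. One round with scores already gives a smaller constant than four rounds with intervals, and two rounds with scores beat any fixed number with intervals.

The score results have several limits. They are asymptotic at fixed $\delta$, and the $o(1)$ terms decay slowly. They count oracle calls only, and we do not give an efficient implementation of the minimization in Algorithm 2. The lower bounds take the worst case over $k$ and over sub-Gaussian noise laws, with one weak observation per item. They do not exclude smaller constants for exactly Gaussian noise, for access to repeated individual pulls, or for adaptive weak allocation as in Oettershagen's ACE-W.

## 8 Conclusion and Future Work

We determined the optimal near-tie radius for every number of rounds. For intervals the hierarchy is infinite, and for sub-Gaussian scores it ends at exactly three rounds. Two questions remain: (i) the one- and two-round constants when the noise is known to be Gaussian, and (ii) whether the score constants can be attained in near-linear time.
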